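# Tight Sample Complexity of Causal Effect Estimation for Every Separately Specified Credal Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known lower bound for estimating a causal effect over a credal set uses two distributions from the set, and with confounding it has been matched only when the propensity is known. We determine the sample complexity for every credal set that places an interval on each stratum probability and an arbitrary convex constraint on each stratum's treatment–outcome law. First, we show that the two-point method becomes tight once the hard pair is randomized within strata. The bounds match up to universal constant factors in sample size and accuracy, at every confidence level and with no additive remainder. Second, we evaluate them in closed form for known stratum probabilities and stratum-specific intervals on propensities and outcome means. Third, for $K$ strata of unknown probability and propensities in $[\beta,1-\beta]$, we obtain the sample complexity $\Theta\big(L/(\beta\varepsilon^2)+K/(\beta\varepsilon\log(\mathrm e+K/L))\big)$, where $L=\log(1/\delta)$, uniformly in all four parameters.

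**Keywords:** credal sets, causal inference, sample complexity, modulus of continuity, unknown propensity, Chebyshev polynomials

## 1 INTRODUCTION

The adjustment formula expresses the effect of an intervention through the observational distribution [Pearl, 2000]. Prior knowledge often confines that distribution to a credal set. The question is then how many observations are needed to estimate the effect within $\varepsilon$, with probability $1-\delta$, throughout the set.

Mai et al. [2026, Corollaries 5 and 6] give a lower bound from any two members of the set that are close in divergence and have separated effects. For a pair with propensity $\beta$ it is $\Omega(\log(1/\delta)/(\beta\varepsilon^2))$. They match this rate when the propensity is known and leave the unknown case open.

One might hope that the best such pair always gives the right answer. It does not. With an uncertain propensity, an adversary can hide small changes in many strata and correlate each with an unobserved change in the propensity. We show that, for credal sets specified stratum by stratum, independent randomization of the hard pair across strata is all that the two-point method lacks.

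Minimax duality, change of measure and polynomial approximation are established tools. The main difficulty here is that a randomized pair has a random causal effect and random total mass. We control both fluctuations at the scale of the minimax error itself, however small the credal set is.

The paper has three contributions. First, Theorem 4 characterizes the minimax error of every separately specified credal set by a convex program over single-stratum laws. Second, Theorem 7 solves this program for interval credal sets, and Corollary 8 exhibits the rate of Mai et al. as the first term in a sequence whose maximum is the true rate. Third, Theorem 9 solves it for the standard overlap model, with sharp dependence on overlap and confidence.

## 2 RELATED WORK

**Causal effects with many strata.** For fixed overlap and otherwise unrestricted distributions, Zeng et al. [2024] prove a mean squared error lower bound of order $1/n+(K/(n\log n))^2$ when $K\lesssim n\log n$. Tan and Syrgkanis [2026] report a matching estimator. These results concern one family of credal sets, and their constants depend on the overlap. Theorem 4 covers that family and every other separately specified set. Theorem 9 makes its rate uniform in $\beta$ and $\delta$, using a prior adapted from Zeng et al.

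**Partial knowledge of the propensity.** In multi-armed bandits, Ma et al. [2021] find the minimax risk of each instance when the sampling policy is known. Given only a common lower bound on that policy, they construct a Chebyshev estimator that is optimal over a family of target policies. Lee and Weidner [2021] bound treatment effects by pooling a few observations per covariate value. Theorem 7 is tight for each individual collection of intervals. Its polynomial estimators follow Wu and Yang [2019] and Ma et al., and its lower bound uses moment matching as in Jiao et al. [2015] and Wu and Yang [2016].

**Tightness of the two-point method.** Donoho and Liu [1991] and Juditsky and Nemirovski [2009] show that two points suffice for linear functionals on convex models. The closest general result is that of Polyanskiy and Wu [2019], who dualize a $\chi^2$ modulus of mixtures to obtain additive estimators of separable functionals. For fixed parameters, they treat identical coordinate models under squared loss, and their lower bound loses an additive term for the variance under the prior. We borrow their duality viewpoint and the conditioning argument of Marton [1986]. Our modulus handles heterogeneous strata, exact normalization and all confidence levels without such a loss.

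**Credal models.** The sets studied here are credal networks [Cozman, 2000] on the graph $Z\to(X,Y)$, with probability intervals [de Campos et al., 1994] at the root.

## 3 PRELIMINARIES

Throughout, $C$ and the constants in $\lesssim$ and $\asymp$ are universal. Standard facts (F1)–(F6) are collected in Appendix A.

**Causal estimand.** Let $X,Y\in\{0,1\}$, and let $Z\in\{1,\dots,K\}$ be a valid adjustment variable. Write $p_z=P(Z=z)$, and let $c_z$ be the law of $(X,Y)$ given $Z=z$. Such a law $c$ has propensity $e(c)=c(X=1)$ and treated mean $\mu(c)=c(Y=1\mid X=1)$. A stratum has parameter $w=(p,c)$, and
$$\theta(P)=P(Y=1\mid \mathrm{do}(X=1))=\sum_z f(w_z),\qquad f(p,c)=p\,\mu(c).$$

**Definition 1** (Separately Specified Credal Set). Let $0\le l_z\le u_z\le1$ with $\sum_z l_z\le1\le\sum_z u_z$. Let each $\mathcal C_z$ be a nonempty compact convex set of laws with $e(c)>0$. Define
$$\mathcal P=\{P:\ p_z\in[l_z,u_z]\text{ and }c_z\in\mathcal C_z\text{ for all }z\}.$$

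This set is compact and convex. Its width is $W(\mathcal P)=\max_{\mathcal P}\theta-\min_{\mathcal P}\theta$.

**Minimax estimation.** A possibly randomized estimator is $(\varepsilon,\delta)$-correct if, under every $P\in\mathcal P$, it misses $\theta(P)$ by more than $\varepsilon$ with probability at most $\delta$. Let $\varepsilon^*(n,\delta)$ be the infimal such $\varepsilon$ with $n$ i.i.d. observations, and let $n^*(\varepsilon,\delta)$ be the least sufficient $n$. We always take $\delta\le1/4$ and $L=\log(1/\delta)$.

**Information-theoretic quantities.** For nonnegative vectors, $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. For $w=(p,c)$ and real $n>0$, let $\Pi_w$ be the law of four independent Poisson counts with mean vector $npc$.

## 4 TIGHT BOUNDS FOR SEPARATELY SPECIFIED CREDAL SETS

### 4.1 RANDOMIZED HARD PAIRS

A hard pair offers two explanations of the same data. We let the explanations in each stratum be random, and charge each for how unusual it finds the data.

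**Definition 2** (Randomized Hard Pair). Let $w$ be a random stratum parameter and $N$ a random vector of four counts. Their *cost* is
$$\kappa(w,N)=\mathbb E\,D_{KL}\big(\mathrm{law}(N\mid w)\,\|\,\Pi_w\big).$$
A family $(w_z,N_z)_{z\le K}$ with $w_z=(p_z,c_z)\in[l_z,u_z]\times\mathcal C_z$ is *$(n,L)$-admissible* if
$$\sum_z\mathbb E\,p_z=1,\qquad \sum_z\kappa(w_z,N_z)\le L .$$
A *randomized hard pair* is a family of triples $(w_z^0,w_z^1,N_z)$ such that both $(w_z^0,N_z)_z$ and $(w_z^1,N_z)_z$ are admissible. Its *gap* is $\sum_z\mathbb E[f(w_z^1)-f(w_z^0)]$. The *modulus* $\omega(n,L)$ is the supremum of the gap.

The cost is convex in the law of $(w,N)$. Thus $\omega$ is the value of a convex program in which the strata interact through only four scalar constraints.

**Lemma 3** (Elementary Properties).

1. *$\omega(n,L)$ is nonincreasing in $n$ and at most $W(\mathcal P)$.*
2. *$\omega(n,AL)\le A\,\omega(n,L)$ for $A\ge1$.*
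3. *$|\theta(P)-\theta(Q)|\le\omega(n,nh^2(P,Q))$ for $P,Q\in\mathcal P$.*

*Proof.* For (1), thinning the counts cannot raise the cost, and $(\mathbb Ep_z)_z$ is an allowed law of $Z$. For (2), mix each triple, with weight $1/A$, with a triple in which $w_z^0=w_z^1$ comes from a fixed member of $\mathcal P$ and $N_z\sim\Pi_{w_z^0}$. For (3), take the deterministic parameters of $P$ and $Q$ and Poisson counts with means $n\sqrt{PQ}$. The two costs add up to $nh^2(P,Q)$. □

### 4.2 MATCHING LOWER AND UPPER BOUNDS

**Theorem 4** (Characterization of the Minimax Error). *There is a universal constant $C$ such that, for every separately specified credal set, every $n\ge1$ and every $\delta\le1/4$,*
$$\frac1C\,\omega(Cn,L)\ \le\ \varepsilon^*(n,\delta)\ \le\ C\,\omega(n/2,L).$$
*The upper bound is achieved by estimators of the form $\sum_zg_z(N_z)$, where $N_z$ holds the counts of stratum $z$ in a subsample.*

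*Proof sketch.* Duality gives an additive estimator whose mean error is small on every admissible family. Conditioning on a large error would produce an admissible family that violates this.

For the lower bound, we use the randomized pair on a random fraction of the strata and let the others restore total mass one. The ordinary two-point bound controls the fluctuations of this construction. Full proofs are in Appendices B.1–B.3. □

**Remark 5** (Deterministic pairs). Since $h^2\le D_{KL}$, Lemma 3(3) shows that Theorem 4 contains Corollaries 5 and 6 of Mai et al. [2026] for these sets, up to constants.

## 5 EXPLICIT RATES

### 5.1 INTERVAL CREDAL SETS

**Definition 6** (Interval Credal Set). The probabilities $p_z>0$ are known, and $\mathcal C_z$ is given by $e\in[a_z,b_z]$ and $\mu\in[\mu_z^-,\mu_z^+]$, where $0<a_z\le1/2$. Put $\Delta_z=\mu_z^+-\mu_z^-$, and let $\sigma_z^2$ be the maximum of $\mu(1-\mu)$ on $[\mu_z^-,\mu_z^+]$. For $x\in(0,1]$, define
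$$\Gamma_1(x)=1,\qquad \Gamma_k(x)=\coth^2\!\Big(\frac{\operatorname{arcosh}(1/x)}{2k-2}\Big)\quad(k\ge2),$$
with $\coth 0=\infty$, and
$$I_z(x;n)=\min\Big\{\frac{(np_za_z\Gamma_k(x))^k}{k!}\ :\ k\ge1,\ \Gamma_k(x)\le \frac{b_z}{a_z}\Big\}.$$

Informally, $\Gamma_k(x)$ is the propensity ratio needed to hide a fraction $x$ of the outcome interval until a stratum has been observed $k$ times. The function $I_z$ is nondecreasing in $x$ and $n$.

**Theorem 7** (Closed Form for Interval Credal Sets). *With sums over the strata having $\Delta_z>0$, let*
$$F(n,L)=\sup\Big\{\sum_zp_z\Delta_zx_z\ :\ x_z\in(0,1],\ \ \sum_z\frac{\Delta_z^2x_z^2}{\sigma_z^2}\,I_z(x_z;n)\le L\Big\}.$$
*Every interval credal set satisfies*
$$C^{-1}F(Cn,L)\le\varepsilon^*(n,\delta)\le C\,F(n/C,L).$$

*Proof sketch.* We show that a gap of order $p_z\Delta_zx$ in stratum $z$ costs about $(\Delta_zx/\sigma_z)^2I_z(x;n)$. A Chebyshev polynomial limits the gap, and its dual measure attains it. See Appendix B.5. □

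**Corollary 8** (Equal-Mass Strata). *Let $p_z=1/K$, $e\in[\beta,\Gamma\beta]\subseteq(0,1]$ with $\beta\le1/2$, and $\mu\in[0,1]$. Put*
$$\bar n(\varepsilon)=\max_{k:\ \Gamma_k(\varepsilon)\le\Gamma}\ \frac{k\,K^{1-1/k}}{\beta\,\Gamma_k(\varepsilon)}\Big(\frac L{\varepsilon^2}\Big)^{1/k}.$$
*Then $C^{-1}\bar n(C\varepsilon)\le n^*(\varepsilon,\delta)\le C\,\bar n(\varepsilon/C)$ for $\varepsilon\le1/C$.*

*Proof.* All $I_z$ equal one function $I$. The condition $Kx^2I(x;n)\le L$ holds exactly when $n$ is at most a threshold lying in $[\bar n(x)/\mathrm e,\bar n(x)]$. If it holds, $x_z\equiv x/2$ is feasible, so $F\ge x/2$. If $F>2x$, some feasible point has $\sum_{z:x_z\ge x}x_z>Kx$, which forces the condition. Now apply Theorem 7. □

The term $k=1$ is the two-point rate $L/(\beta\varepsilon^2)$. The term $k=2$ has order $\sqrt{KL}/(\beta\varepsilon)$ and enters once $\Gamma\ge(1+\varepsilon)/(1-\varepsilon)$. Hence the sample complexity stays bounded in $K$ only if the propensity is known to relative precision of order $\varepsilon$.

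### 5.2 UNKNOWN STRATUM PROBABILITIES

**Theorem 9** (Overlap Model). *Let $\mathcal P$ contain all distributions on $K$ strata with propensities in $[\beta,1-\beta]$, where $0<\beta\le1/4$. Then*
$$\varepsilon^*(n,\delta)\asymp\min\Big\{1,\ \sqrt{\frac L{n\beta}}+\frac K{n\beta\log(\mathrm e+K/L)}\Big\}.$$
*Consequently, for $\varepsilon$ below a universal constant,*
$$n^*(\varepsilon,\delta)\asymp\frac L{\beta\varepsilon^2}+\frac K{\beta\varepsilon\log(\mathrm e+K/L)}.$$

*Proof sketch.* We evaluate $\omega$ with polynomials of degree about $\log(\mathrm e+K/L)$. Theorem 4 takes care of normalization and confidence. See Appendix B.6. □

## 6 DISCUSSION

**Tightness.** The constants do not depend on the number of strata, the positivity level, the shape of the sets $\mathcal C_z$ or the confidence. Theorems 4 and 7 allow a constant factor in both sample size and accuracy. We have not optimized either.

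**What is standard and what is new.** The duality and polynomial techniques come from the work cited in Section 2. The new ingredients are the modulus of Definition 2, the fluctuation bound of Lemma 10 and the repair of the total mass, together with the stratum-by-stratum evaluation in Theorem 7.

**Scope.** Treatment and outcome are binary. Credal sets with further constraints across strata, such as total-variation balls, are not covered. The additive estimator is obtained by duality, and we make no claim about its running time.

## 7 CONCLUSION

For separately specified credal sets, randomizing the hard pair within strata turns the two-point lower bound into a characterization of sample complexity. This settles the unknown-propensity problem for that class. The explicit formulas show how each stratum's propensity interval contributes to the difficulty.

## A STANDARD FACTS

**(F1) Testing** [Tsybakov, 2009, Chapter 2]. The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12(\sum\sqrt{PQ})^2\ge\frac12\exp(-D_{KL}(P\|Q))$. For Poisson vectors with means $nP$ and $nQ$, the squared affinity is $\exp(-nh^2(P,Q))$, and the KL divergence is at most $n\sum(P-Q)^2/Q$.

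**(F2) Entropy inequality.** $\mathbb E_Q\,g\le D_{KL}(Q\|P)+\log\mathbb E_P\,\mathrm e^g$.

**(F3) Chains.** Points $P,Q$ of a convex set are joined within the set by $k$ steps, each of $h$-length at most $\pi h(P,Q)/(2k)$. Indeed, by Cauchy–Schwarz, each coordinate of $t\mapsto\sqrt{P\cos^2t+Q\sin^2t}$ has speed at most that coordinate of $|\sqrt P-\sqrt Q|$.

**(F4) Truncated squares.** Let $\psi(t)=\min\{t^2,|t|\}$. Then
$$\psi(t+t')\le4\psi(t)+4\psi(t'),\qquad |t|\le1+\psi(t),\qquad \mathrm e^{\psi(t)}\le\cosh2t.$$
If $U_z$ are independent and $\sum\mathbb E\psi(U_z)\le b$, splitting at $|U_z|=1$ gives $\mathbb E|\sum(U_z-\mathbb EU_z)|\le\sqrt b+2b$.

**(F5) Minimax theorem** [Fan, 1953]. Suppose a function is concave and upper semicontinuous in one argument, which ranges over a compact convex set, and convex in the other, which ranges over a convex set. Then $\max\inf=\inf\max$.

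**(F6) Polynomials** [Rivlin, 1990]. Let $T_k$ be the Chebyshev polynomial.

- For $|y|\ge1$, $|T_k(y)|\le|2y|^k$. The coefficients $t_i$ of $m\mapsto T_k(1-2m/M)$ satisfy $\sum|t_i|M^i=T_k(3)\le6^k$.
- Among polynomials of degree at most $k$ with $q(0)=1$, the least sup norm on $[a,\gamma a]$, $a>0$, is $\mathcal E_k(\gamma)=1/T_k(\frac{\gamma+1}{\gamma-1})$, attained by a rescaled $T_k$. Here $\mathcal E_0=1$, and $\mathcal E_k(1)=0$ for $k\ge1$. Hence $\mathcal E_{k-1}(\gamma)\ge x$ exactly when $\gamma\ge\Gamma_k(x)$.
- On an interval of length $d$, a polynomial of degree at most $k$ satisfies Markov's inequality $\|q'\|_\infty\le2k^2\|q\|_\infty/d$.
- By Hahn–Banach, a positive uniform distance from a continuous $g$ to a space of polynomials equals $\int g\,d\zeta$ for some signed measure $\zeta$ of total variation one that annihilates the space.

## B FULL PROOFS

### B.1 UPPER BOUND IN THEOREM 4

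If $n<12L$, a constant estimator suffices, since Lemma 3 gives $W(\mathcal P)\le\omega(n/2,n)\le12\,\omega(n/2,L)$. Otherwise, draw a $\mathrm{Poi}(n/2)$ subsample size. It exceeds $n$ with probability at most $\mathrm e^{-n/6}\le\delta/2$. So it is enough to reach error probability $\delta/2$ with Poisson counts at size $n/2$.

**Step 1: Dualize.** Let $\mathcal J$ be the convex set of $(n/2,2L)$-admissible families of laws $J=(J_z)$. By (F2), the expected counts are bounded on $\mathcal J$. The cost is weakly lower semicontinuous, so $\mathcal J$ is weakly compact.

For bounded functions $g_z$ and $J^0,J^1\in\mathcal J$, consider
$$\sum_z\mathbb E_{J_z^0}[g_z(N)-f(w)]+\sum_z\mathbb E_{J_z^1}[f(w)-g_z(N)].$$
Its infimum over $g$ is $-\infty$ unless $J_z^0$ and $J_z^1$ have the same $N$-marginal for every $z$. In that case they glue into a randomized hard pair, and the expression is its gap.

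Fix $\varepsilon>\omega(n/2,2L)/2$. By (F5), some $g$ makes the expression at most $2\varepsilon$ on $\mathcal J^2$. After adding a constant to $g_1$,
$$\Big|\sum_z\mathbb E_{J_z}[g_z(N)-f(w)]\Big|\le\varepsilon\quad\text{for all }J\in\mathcal J.\tag{1}$$

**Step 2: Condition.** Let $\hat\theta=\sum g_z(N_z)$ and $P\in\mathcal P$. Suppose that $\{\hat\theta-\theta(P)>\varepsilon\}$ has probability at least $\mathrm e^{-2L}$. The law of the counts given this event has divergence at most $2L$ from the product $\bigotimes_z\Pi_{w_z}$. Hence the divergences of its marginals sum to at most $2L$.

These marginals, with the deterministic parameters of $P$, form a member of $\mathcal J$ that violates (1). The lower tail is symmetric. The error probability is therefore at most $2\delta^2\le\delta/2$, and Lemma 3(2) finishes the proof. □

### B.2 FLUCTUATIONS WITHIN A STRATUM

Fix a stratum and a triple $(w^0,w^1,N)$ with $w^i=(p^i,c^i)$. Let $\kappa$ be the sum of its two costs. For $s>0$, put
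$$\bar p=\tfrac12\mathbb E(p^0+p^1),\qquad r=\tfrac14\sum_i\mathbb E|p^i-\bar p|,\qquad \varphi(t)=\min\{|t|r,\ t^2\bar p/n\},$$
$$j=\max_{c,c'\in\mathcal C}\big\{s(\mu(c')-\mu(c))-nh^2(c,c')\big\}.$$
Under the equal mixture of the laws of $p^0$ and $p^1$, both $(p-\bar p)_+$ and $(\bar p-p)_+$ have mean $r$. Therefore
$$r\le\min\{\bar p-l,\ u-\bar p\}.\tag{2}$$

**Lemma 10** (Fluctuation Bound). *Let $t,\lambda\in\mathbb R$, $c^\circ\in\mathcal C$ and $D=p^1(\mu(c^1)-\lambda)-p^0(\mu(c^0)-\lambda)$. Then*
$$\mathbb E\psi\big(t(p^1-p^0)\big)\lesssim\kappa+\varphi(t),\tag{3}$$
$$\mathbb E\psi(sD)\lesssim\kappa+\bar pj+\varphi\big(s(\mu(c^\circ)-\lambda)\big).\tag{4}$$

*Proof.* **Step 1: The masses.** Assume $t>0$. The left side of (3) is at most $4tr$. This suffices when $t\ge n$, because $r\le\bar p$.

For $v=t/n<1$ and total count $|N|$, (F4) gives
$$\log\mathbb E_{\Pi_w}\mathrm e^{\psi(v(|N|-np))}\le np(\mathrm e^{2v}-1-2v)\le5t^2p/n.$$
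Apply (F2) conditionally on each $w^i$, and write $t(p^1-p^0)=v(|N|-np^0)-v(|N|-np^1)$. This gives a second bound $C(\kappa+t^2\bar p/n)$, which proves (3).

**Step 2: Split the difference.** For $c,c'\in\mathcal C$ at distance $h$, (F3) gives $s|\mu(c)-\mu(c')|\le kj+3nh^2/k$ for every integer $k\ge1$. Optimizing $k$ yields
$$s|\mu(c)-\mu(c')|\le j+4h\sqrt{nj}.\tag{5}$$
With $p_\wedge=\min(p^0,p^1)$,
$$|D|\le p_\wedge|\mu(c^1)-\mu(c^0)|+|p^1-p^0|\max_{\mathcal C}|\mu-\lambda|.$$
By (5), $s\max_{\mathcal C}|\mu-\mu(c^\circ)|\le t_0:=j+6\sqrt{nj}$. Also $\varphi(t_0)\le\bar p\min\{t_0,t_0^2/n\}\le49\bar pj$. Since $\varphi(t+t')\le4\varphi(t)+4\varphi(t')$, inequality (3) handles the second summand.

**Step 3: The first summand.** Let $\rho_i=h(N,np^ic^i)$. The identity
$$h^2(pc,p'c')=(\sqrt p-\sqrt{p'})^2+\sqrt{pp'}\,h^2(c,c')\tag{6}$$
gives $\sqrt{np_\wedge}\,h(c^0,c^1)\le\rho_0+\rho_1$. By (5),
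$$s\,p_\wedge|\mu(c^1)-\mu(c^0)|\le\sum_i\big(p^ij+4\rho_i\sqrt{p^ij}\big).$$

For $S\sim\mathrm{Poi}(m)$, Chernoff's bound gives $\Pr(|\sqrt S-\sqrt m|\ge y)\le2\mathrm e^{-y^2}$, so $\mathbb E\exp\{(\sqrt S-\sqrt m)^2/2\}\le3$. Let $d_i=D_{KL}(\mathrm{law}(N\mid w^i)\|\Pi_{w^i})$. By (F2), $\mathbb E[\rho_i^2\mid w^i]\le9+2d_i$. Hence
$$\mathbb E\big[\psi(\rho_i\sqrt{p^ij})\mid w^i\big]\le\min\Big\{p^ij(9+2d_i),\ \sqrt{p^ij(9+2d_i)}\Big\}\lesssim p^ij+d_i,$$
using the first entry if $d_i\le1$ and the second otherwise. Taking expectations proves (4). □

### B.3 LOWER BOUND IN THEOREM 4

Suppose an $(\varepsilon,\delta)$-correct estimator uses $n_0$ observations, with $\varepsilon>0$. We show that $\omega(n,L)\lesssim\varepsilon$ for $n=Cn_0$. By Lemma 3(1), we may assume $W(\mathcal P)>8\varepsilon$.

**Step 1: Amplify the confidence.** By (F3) with $k=4$, two members of $\mathcal P$ have effects more than $2\varepsilon$ apart and affinity at least $3/4$. Then (F1) gives $4\delta\ge(3/4)^{2n_0}$, so $L\le2n_0$.

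The median of $111$ independent runs fails with probability at most $(4\delta(1-\delta))^{111/2}\le\delta^{11}$, because $4\delta(1-\delta)\le\delta^{1/5}$ for $\delta\le1/4$. For large $C$, a $\mathrm{Poi}(n)$ variable is below $111n_0$ with probability at most $\mathrm e^{-22n_0}\le\delta^{11}$. Thus some $\hat\theta$ based on Poisson counts at size $n$ is $(\varepsilon,\mathrm e^{-10L})$-correct.

By (F1), $nh^2(P,Q)\le L$ now implies $|\theta(P)-\theta(Q)|\le2\varepsilon$. By (F3), any $P,Q\in\mathcal P$ are joined by at most $2+nh^2(P,Q)/L$ such steps. With $s=L/(4\varepsilon)$,
$$s|\theta(P)-\theta(Q)|\le L+nh^2(P,Q)\quad\text{for all }P,Q\in\mathcal P.\tag{7}$$

**Step 2: Bound the fluctuations.** Fix a randomized hard pair for $(n,L)$ with gap $G$, and draw its triples independently across strata. Use the notation of Appendix B.2 with subscripts $z$. The vector $\bar p$ is an allowed law of $Z$. Strata with $\bar p_z=0$ have $r_z=0$ and are omitted from the sums below.

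Applying (7) with masses $\bar p$ and arbitrary conditionals gives $\sum\bar p_zj_z\le L$.

Fix $c_z^\circ\in\mathcal C_z$ and put $\mu_z^\circ=\mu(c_z^\circ)$. If $|d_z|\le r_z$ and $\sum d_z=0$, then $\bar p+d$ is allowed, by (2). So (7) gives $\sum(sd_z\mu_z^\circ-nd_z^2/\bar p_z)\le L$. By (F5), there is a multiplier $\lambda$ with
$$\sum_z\max_{|d|\le r_z}\big\{sd(\mu_z^\circ-\lambda)-nd^2/\bar p_z\big\}\le2L.\tag{8}$$
Each maximum is at least $\varphi_z(s(\mu_z^\circ-\lambda))/4$. Define $D_z$ with this $\lambda$. Lemma 10 and the mass constraints give
$$\sum_z\mathbb E\psi(sD_z)\lesssim L,\qquad\sum_z\mathbb ED_z=G.\tag{9}$$

**Step 3: Activate a random set of strata.** Declare each stratum *active* independently with probability $\alpha$, a small universal constant, and *idle* otherwise. By (9) and (F4),
$$\mathbb E\Big|\sum_{\rm active}D_z-\alpha G\Big|\lesssim\sqrt\alpha\,\varepsilon.$$

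Let $R=\sum r_z$, and let $\eta_i=\sum_{\rm active}(p_z^i-\bar p_z)$ be the excess mass on side $i$. If $R=0$, there is no excess; omit the mass corrections below and let $A_0,A_1$ be certain events. Otherwise choose $t>0$ with $\sum\varphi_z(t)=L$, and put
$$v_z=\min\{r_z,\ t\bar p_z/n\},\qquad V=\sum v_z=L/t.$$
Then $V\le R$ and $n\sum v_z^2/\bar p_z\le L$. We have $\mathbb E|\eta_i|\le4\alpha R$. Since $\mathbb E(\eta_1-\eta_0)=0$, (3) and (F4) give $\mathbb E|\eta_1-\eta_0|\lesssim\sqrt\alpha\,V$.

Round $\eta_i$ down to $\tilde\eta_i$ on a common grid of spacing $V/8$ with an independent uniform offset. Then
$$\Pr(\tilde\eta_0\ne\tilde\eta_1)\le8\,\mathbb E|\eta_1-\eta_0|/V\lesssim\sqrt\alpha.$$

**Step 4: Restore the total mass.** Let $R'$ and $V'$ be the sums of $r_z$ and $v_z$ over idle strata. By Markov's inequality, the event
$$A_i=\{R'\ge R/2,\ V'\ge V/2,\ |\eta_i|\le R/8\}$$
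fails with probability at most $36\alpha$. On $A_i$, define $P_i$ by giving each active stratum the parameter $w_z^i$ and each idle stratum the parameter
$$\Big(\bar p_z-\tilde\eta_i\frac{r_z}{R'}-(\eta_i-\tilde\eta_i)\frac{v_z}{V'},\ \ c_z^\circ\Big).$$
The masses sum to one. The first correction has size at most $r_z/2$, and the second lies in $[0,v_z/4]$. By (2), $P_i\in\mathcal P$ and each idle mass is at least $\bar p_z/4$.

Choose $\alpha$ so that the *good event*
$$A_0\cap A_1\cap\{\tilde\eta_0=\tilde\eta_1\}\cap\Big\{\Big|\sum_{\rm active}D_z-\alpha G\Big|\le\varepsilon\Big\}$$
has probability at least $1/2$. On it, the idle masses of $P_1$ and $P_0$ differ by amounts $|d_z|\le v_z/4$. By (F1), the two laws of the idle counts have divergence at most $L/4$. Moreover,
$$\theta(P_1)-\theta(P_0)=\sum_{\rm active}D_z+\sum_{\rm idle}d_z(\mu_z^\circ-\lambda).$$
By (8), the last sum has size at most $(2L+L/16)/s\le9\varepsilon$.

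Suppose, for a contradiction, that $\alpha G>12\varepsilon$. Then $\theta(P_1)-\theta(P_0)>2\varepsilon$ on the good event.

**Step 5: Change the measure.** On $A_i$, run $\hat\theta$ with the counts $N_z$ on active strata and fresh Poisson counts from $P_i$ on idle strata. Let $\mathrm{err}_i$ be its conditional probability of missing $\theta(P_i)$ by more than $\varepsilon$. Set $\mathrm{err}_i=0$ off $A_i$. This variable depends only on the active set, the grid and $(w_z^i,N_z)_z$.

On the good event, (F1) gives $\mathrm{err}_0+\mathrm{err}_1\ge\frac12\mathrm e^{-L/4}$. So for some $i$, the event $B=\{\mathrm{err}_i\ge\frac14\mathrm e^{-L/4}\}$ has probability at least $1/4$.

Now replace the law of each $N_z$ given $w_z^i$ by $\Pi_{w_z^i}$. The divergence of the old joint law from the new one is at most $L$. Under the new law, $\hat\theta$ receives true Poisson data from $P_i$. Hence $\mathbb E\,\mathrm{err}_i\le\mathrm e^{-10L}$, and $B$ has probability at most $4\mathrm e^{-9L}$. Data processing gives
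$$L\ge\tfrac14\log(\mathrm e^{9L}/4)-\log2,$$
which is false for $L\ge\log4$. Therefore $G\le12\varepsilon/\alpha$. □

### B.4 TOOLS FOR EVALUATING THE MODULUS

All three lemmas concern a single stratum. For a measure $\nu$ on parameters, write $\nu\Pi=\int\Pi_w\,d\nu$.

**Lemma 11** (Pairs from Priors). *Let $\nu$ be a probability measure, and let $\tau$ be a signed measure of total mass zero with $|\tau|\le\nu/2$. Put $\chi^2=\sum_N(\tau\Pi)^2/(\nu\Pi)$. There is a triple with each cost at most $\chi^2$ in which the laws of $w^1$ and $w^0$ are within total variation $\chi/2$ of $\nu+\tau$ and $\nu-\tau$. Its gap is at least $2\int f\,d\tau-\chi\operatorname{osc}f$, where $\operatorname{osc}f$ is the oscillation of $f$ on the support of $\nu$.*

*Proof.* Draw $N$ from $Q=\nu\Pi$. Draw $w^1,w^0$ from the posteriors under $\nu\pm\tau$. Write $(\nu\pm\tau)\Pi=Q(1\pm\rho)$, so that $|\rho|\le1/2$, $\mathbb E_Q\rho=0$ and $\mathbb E_Q\rho^2=\chi^2$. The law of $(w^i,N)$ differs from the corresponding Bayesian joint law only through its $N$-marginal. Their divergence is $-\mathbb E_Q\log(1\pm\rho)\le\chi^2$, which bounds the cost by the chain rule. Their total variation distance is $\mathbb E_Q|\rho|/2\le\chi/2$. □

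**Lemma 12** (Estimators Limit the Gap). *Consider a triple with total cost $\kappa$, and let $D=f(w^1)-f(w^0)$. Suppose $g(N)$ estimates $f(w)$ under $\Pi_w$ with absolute bias at most $B_1$. Suppose also that its mean squared error under $\Pi_w$, averaged over the law of either $w^i$, is at most $B_2^2$. Then, for all $s>0$,*
$$\mathbb ED\lesssim B_1+B_2\sqrt\kappa+\frac{\kappa+\mathbb E\psi(sD)}s.$$

*Proof.* Let $\mathbb E_i'$ denote expectation when $N$ has law $\Pi_{w^i}$ given $w^i$. Let $\Lambda_i$ be the density of the actual law of $(w^i,N)$ with respect to this one. Then $\sum_i\mathbb E_i'(\sqrt{\Lambda_i}-1)^2\le\kappa$.

Since $\Lambda\le4(\sqrt\Lambda-1)^2$ for $\Lambda>4$, the event $A=\{\Lambda_0\le4,\Lambda_1\le4\}$ has $\Pr(A^c)\le4\kappa$. By (F4),
$$\mathbb E|D|\mathbf 1_{A^c}\le(4\kappa+\mathbb E\psi(sD))/s.$$

Write $D=\xi_0-\xi_1$ with $\xi_i=g(N)-f(w^i)$. The inequality $|\Lambda\mathbf 1_{\Lambda\le4}-1|\le3|\sqrt\Lambda-1|$ and Cauchy–Schwarz give
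$$|\mathbb E\,\xi_i\mathbf 1_{\Lambda_i\le4}|\le B_1+3B_2\sqrt\kappa,\qquad \mathbb E|\xi_i|\mathbf 1_{\Lambda_i\le4}\mathbf 1_{A^c}\le4B_2\sqrt\kappa.$$
Together these bound $|\mathbb E\,\xi_i\mathbf 1_A|$. □

Now suppose that $e\ge a$ and $\mu\in[\mu^-,\mu^+]$ on $\mathcal C$. Let $\mu_0$ be the midpoint, and let $\Delta>0$ and $\sigma$ be as in Definition 6. Elementary estimates give
$$\Delta\le4\sigma^2,\qquad\sigma^2\le\min\{\mu^+,1-\mu^-\}\le4\sigma^2.$$
Hence Bernoulli laws with means $\mu,\mu'$ in the interval have $h^2\ge(\mu-\mu')^2/(16\sigma^2)$. If $\mu,\mu'$ are symmetric about $\mu_0$, then also $h^2\le4(\mu-\mu')^2/\sigma^2$. Applying (6) to the treated coordinates, we get
$$j\le4s^2\sigma^2/(na).\tag{10}$$

Let $S$ and $S'$ be the treated and untreated counts, and let $m=npe$. Let $\bar Y$ be the treated sample mean, with $\bar Y=\mu_0$ if $S=0$.

**Lemma 13** (Polynomial Correction). *For a polynomial $q(m)=\sum q_im^i$ with $q_0=1$, let $\hat\mu=\bar Y-q_S\,S!\,(\bar Y-\mu_0)$. Under $\Pi_w$,*
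$$\mathbb E\hat\mu-\mu=-\mathrm e^{-m}q(m)(\mu-\mu_0),\qquad\mathbb E(\hat\mu-\mu)^2\lesssim\sigma^2\Big(\frac1{1+m}+\sum_{i\ge1}q_i^2\,i!\,m^i\mathrm e^{-m}\Big).$$

*Proof.* Condition on $S$. For $S\ge1$, $\bar Y$ has mean $\mu$ and variance at most $\sigma^2/S$. Now use $(\mu-\mu_0)^2\le\sigma^2$ and $\mathbb E(1+S)^{-1}\lesssim(1+m)^{-1}$. □

### B.5 PROOF OF THEOREM 7

By Theorem 4, it suffices to show $F(An,L)\lesssim\omega(n,L)\lesssim F(n/A,L)$ for a large universal $A$. Strata with $\Delta_z=0$ have zero gap and admit a triple of zero cost. We work in one of the others and drop the subscript.

**Step 1: Construct a triple.** Fix $x$, and let $k$ attain $I=I(x;An)$. Put $\gamma=\Gamma_k(x)$ and $M=npa\gamma$, so that $I=(AM)^k/k!$. We build a triple at size $n$ with gap $\gtrsim p\Delta x$ and cost $\lesssim(\Delta x/\sigma)^2I$. Untreated outcomes are set to zero.

If $k=1$, use the deterministic pair $e=a$, $\mu=\mu_0\pm x\Delta/2$, with counts as in Lemma 3(3).

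If $k\ge2$, comparison with the first term gives $I\le AM$. Hence $(AM)^{k-1}\le k!\le k^{k-1}$, so $I\le AM\le k$. By (F6), there is a signed measure $\zeta$ on $[a,\gamma a]$ of total variation one with
$$\int d\zeta=x,\qquad\int e^i\,d\zeta(e)=0\quad(1\le i<k).$$
Let $e_0\le3/4$ be the midpoint of this interval, and let $y=(\gamma+1)/(\gamma-1)$, so that its half-length is $e_0/y$. On pairs $(e,\mu)$, take
$$\nu=\tfrac14(\delta_{e_0}+|\zeta|)\otimes(\delta_{\mu^+}+\delta_{\mu^-}),\qquad\tau=\tfrac18\,\zeta\otimes(\delta_{\mu^+}-\delta_{\mu^-}).$$
Then $|\tau|\le\nu/2$, $\int f\,d\tau=p\Delta x/8$ and $\operatorname{osc}f=p\Delta$.

**Step 2: Bound its cost.** Let $P_e$ be the law of $(S,S')$. The binomial laws $B_\pm$ with parameters $(S,\mu^\pm)$ satisfy
$$\sum\frac{(B_+-B_-)^2}{B_++B_-}\le2h^2(B_+,B_-)\lesssim\frac{S\Delta^2}{\sigma^2}.$$
Keeping only the atom $e_0$ in the denominator of $\chi^2$,
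$$\frac{\sigma^2}{\Delta^2}\chi^2\lesssim\sum_{S,S'}\frac{S(\int P_e\,d\zeta)^2}{P_{e_0}}=\frac{np}{e_0}\sum_{i\ge0}\frac1{i!}\Big(\frac{np}{e_0(1-e_0)}\Big)^i\Big(\int e(e-e_0)^i\,d\zeta\Big)^2.$$
The equality follows from the Poisson identity
$$\sum_{S,S'}\frac{S\,P_eP_{e'}}{P_{e_0}}=\frac{np\,ee'}{e_0}\exp\Big\{\frac{np(e-e_0)(e'-e_0)}{e_0(1-e_0)}\Big\}.$$
Terms with $i\le k-2$ vanish. The rest sum to at most
$$4M\sum_{i\ge k-1}\frac{(4M/y^2)^i}{i!}\le x^2\,\frac{k(16M)^k\mathrm e^{4M}}{k!},$$
where we used $1/x=T_{k-1}(y)\le(2y)^{k-1}$.

Since $M\le k$, we obtain $\chi^2\le(\Delta x/\sigma)^2(C/A)^kI$. As $\Delta\le2\sigma$ and $I\le k$, a large $A$ also ensures $\chi\le x/8$. Lemma 11 then gives the required triple. Summing over strata and using Lemma 3(2) proves $\omega(n,L)\gtrsim F(An,L)$.

**Step 3: Construct an estimator.** Fix $x$, and now let $I=I(x;n/A)$. Put $m_-=npa$, $m_+=npb$ and
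$$M_k=\min\{m_+,\max(8k,2m_-)\}.$$
Let $k\ge1$ be least with $\mathcal E_k(M_k/m_-)<x$, and let $M=M_k$. By minimality, $\mathcal E_{k-1}(M/m_-)\ge x$. Hence $\Gamma_k(x)\le M/m_-\le b/a$, and
$$I\le\min\{m_-,\ (M/A)^k/k!\}.\tag{11}$$

Let $q$ be the degree-$k$ Chebyshev polynomial of $[m_-,M]$ with $q(0)=1$. If $M=m_-$, take $q=(1-m/M)^k$. Then $|q|\le x$ on this interval. If $M<m\le m_+$, then $M\ge\max(8k,2m_-)$, so $|q(m)|\le x(8m/M)^k\le x\mathrm e^m$. Thus $\hat\mu$ has bias at most $\Delta x$.

The roots of $q$ are at least the corresponding roots of $T_k(1-2m/M)$, so $|q_i|\le6^kM^{-i}$. For $m\in[m_-,m_+]$ and $i\le k$,
$$q_i^2\,i!\,m^i\mathrm e^{-m}\le36^k\big[(m/M)^i\mathrm e^{-m/2}\big]\big[(k/M)^i\mathrm e^{-m/2}\big].\tag{12}$$
The first bracket is at most $1$, because either $m\le M$ or $M\ge8k$. The second is at most $(8k/M)^k$. This is clear if $M\le8k$. Otherwise $M\le2m$, and $\mathrm e^{-M/4}\le(4k/M)^k$.

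So the sum in Lemma 13 is at most $k(288k/M)^k\le(576\mathrm e/M)^kk!$. For $A\ge576\mathrm e$, (11) gives $\mathbb E(\hat\mu-\mu)^2\lesssim\sigma^2/I$.

**Step 4: Bound every gap.** Consider any triple with total cost $\kappa$. Here $r=0$, so (4), (10) and (11) give $\mathbb E\psi(sD)\lesssim\kappa+s^2p^2\sigma^2/I$. Apply Lemma 12 to $g=p\hat\mu$ and optimize $s$:
$$\mathbb ED\lesssim p\Delta x+p\sigma\sqrt{\kappa/I(x;n/A)}\qquad\text{for all }x\in(0,1].\tag{13}$$

Given a randomized hard pair, consider in each stratum the nonempty set of $x$ satisfying
$$(\Delta_zx/\sigma_z)^2I_z(x;n/A)\le\kappa_z+L/K.$$
Choose a member $x_z$ larger than half the supremum of this set. If $2x_z\le1$, then $2x_z$ lies outside the set, and (13) gives $\mathbb ED_z\lesssim p_z\Delta_zx_z$. Otherwise the same bound follows from $D_z\le p_z\Delta_z$.

The right sides of the constraints sum to at most $3L$, so $(x_z/2)_z$ is feasible for $F(n/A,L)$. Hence the gap is $\lesssim F(n/A,L)$. □

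### B.6 PROOF OF THEOREM 9

The stated rate changes by a constant factor when $n$ does. By Theorem 4, it suffices to prove it for $\omega(n,L)$.

**Step 1: Upper bound.** For $k\ge1$ and $M=8k$, use Lemma 13 with
$$q(m)=\frac M{2k^2m}\big(1-T_k(1-2m/M)\big).$$
Then $q(0)=1$. By (F6), $m|q(m)|\mathrm e^{-m}\le8/k$ for all $m\ge0$, and $|q_i|\le6^kM^{-i}$. As in (12),
$$\mathbb E(\hat\mu-\mu)^2\lesssim(1+m)^{-1}+36^k\mathrm e^{-m/2}.$$

Take $g=(S\bar Y+S'\hat\mu)/n$. The count $S'$ is independent of $\hat\mu$. So the bias of $g$ is $p(1-e)(\mathbb E\hat\mu-\mu)$, and its mean squared error is $\lesssim p/n+(p^2+p/n)\mathbb E(\hat\mu-\mu)^2$. Since $p\le m/(n\beta)$, Lemma 12 applies in stratum $z$ with
$$B_1\lesssim\frac1{n\beta k},\qquad B_2^2\lesssim\frac{\bar p_z}{n\beta}+\frac{36^k}{(n\beta)^2}.$$
By (4) with $\lambda=0$ and (10), $\sum\mathbb E\psi(sD_z)\lesssim L+s^2/(n\beta)$. Take $s=\sqrt{Ln\beta}$ and sum over strata with Cauchy–Schwarz:
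$$\omega(n,L)\lesssim\sqrt{\frac L{n\beta}}+\frac K{n\beta k}+\frac{6^k\sqrt{KL}}{n\beta}.$$
If $K\ge L$, take $k=\max\{1,\lfloor\frac16\log(K/L)\rfloor\}$, so that $k6^k\lesssim\sqrt{K/L}$. If $K<L$, take $k=1$. Together with $\omega\le1$, this gives the upper bound.

**Step 2: Reduce the lower bound.** Deterministic pairs with propensity $\beta$ give $\omega\gtrsim\min\{1,\sqrt{L/(n\beta)}\}$, by Lemma 3(3). This suffices if $K\le2L$.

Otherwise let $k=\lceil\log(\mathrm e+K/L)\rceil$. Since $\omega$ is nonincreasing in $n$, it remains to prove $\omega\gtrsim K/(n\beta k)$ when $n\ge K/(\beta k)$.

**Step 3: Choose priors.** For a small universal $\alpha$, put
$$M=\alpha k,\qquad m_-=\frac M{32k^2},\qquad m_0=m_-\Big(\frac1\beta-2\Big)\ge2m_-.$$
Give a stratum treated intensity $m\in[m_-,M]$, untreated intensity $m_0+m$ and untreated outcome zero. Then $e\in[\beta,1/2]$ and $p=(m_0+2m)/n$. Since $k^2\lesssim K$, we have $p\le1$ for small $\alpha$.

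The function $m_-/m$ is at uniform distance at least $1/8$ on $[m_-,M]$ from polynomials of degree below $k$. Indeed, a closer polynomial would be bounded by $2$. By Markov's inequality it would vary by at most $1/4$ on $[m_-,2m_-]$, whereas $m_-/m$ drops by $1/2$ there.

Multiply the dual measure from (F6) by $m_-/m$. The resulting $\zeta$ annihilates $m,\dots,m^k$ and satisfies
$$\int d\zeta\ge\tfrac18,\qquad\int d|\zeta|\le1,\qquad\int m\,d|\zeta|=m_-.$$
Complete $|\zeta|$ to a probability measure by an atom at $m_-$. Let $\nu$ be its product with the uniform law on $\mu\in\{0,1\}$, and let $\tau=\frac14\zeta\otimes(\delta_1-\delta_0)$. Then
$$|\tau|\le\nu/2,\qquad\int f\,d\tau\ge\frac{m_0}{32n},\qquad\operatorname{osc}f\le\frac{33k^2m_0}n.$$

**Step 4: Verify admissibility.** The counts can be generated from a $\mathrm{Poi}(2m)$ variable by a kernel that does not involve $m$. When that variable is zero, the kernel does not involve $\mu$ either. Expanding $\mathrm e^{-2m}$ therefore gives
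$$\chi^2\le\|\tau\Pi\|_1\le\sum_{i\ge1}\Big|\int\mathrm e^{-2m}\frac{(2m)^i}{i!}\,d\zeta\Big|\le\sum_{i>k}\frac{(4M)^i}{i!}\le(12\alpha)^k.$$
For small $\alpha$, we have $\chi^2\le\mathrm e^{-k}\le L/K$ and $33k^2\chi\le1/32$. Lemma 11 gives a triple with gap at least $m_0/(32n)$ and $\mathbb Ep^i\le4m_0/n$. Flipping the treated outcomes exchanges its two sides, so $\mathbb Ep^0=\mathbb Ep^1$.

Use this triple in $K-1$ strata. Their expected masses total at most $4Km_0/n\le\alpha/8$. Give the remaining mass to the last stratum, with identical deterministic parameters on both sides and zero cost. This is a randomized hard pair with gap $\gtrsim Km_0/n\asymp K/(n\beta k)$. □
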